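\documentclass[10pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{dsfont,bm,paralist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
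\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{{\bm{p}}}
\newcommand{\bq}{{\bm{q}}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bTheta}{\bm{\Theta}}

\begin{document}

\title[Generalized Pareto models closed under aggregation]{Multivariate generalized Pareto distributions: parametric models closed under aggregation}
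\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted sums of the components of a generalized Pareto vector with a common shape parameter are again jointly generalized Pareto, given an exceedance. We investigate when this stability can hold within a parametric model. For nonzero shape, the aggregated pairs of a generalized Pareto process lie in a finite-dimensional family if and only if the process is driven by finitely many linear factors. A $d$-variate distribution with full support then needs at least $d-1$ parameters for its aggregated pairs alone. For positive shape, a bounded number of parameters forces nearly complete dependence between some components in high dimensions. For zero shape, closure forces asymptotic conditional normality, and among generators with stationary mixing increments it singles out the Brown--Resnick process. Apart from essentially bivariate cases, the only models that need a single parameter are the H\"usler--Reiss model and a hyperbolic counterpart with negative shape.
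\end{abstract}

\maketitle

\section{Introduction}

The univariate generalized Pareto (GP) model is both stable and parametric. Raising the threshold leads to another member of the family, and two numbers say which one.

In several dimensions these two virtues come apart. The multivariate GP class of \citet{rootzen2006} is infinite-dimensional, so that in applications a parametric subfamily has to be chosen. The full class, on the other hand, is very stable. \citet{rsw2018b} showed that it is preserved by thresholding, by taking margins and, if the shape parameters have a common value $\gamma$, by \emph{aggregation}: any collection of nonnegative linear combinations is again GP, given that one of them is positive. In principle, one model can thus describe rainfall at gauges and over catchments, or losses on assets and on portfolios \citep{rsw2018a, kiriliouk2019}. Can this be achieved within a parametric subfamily, as it is in classical multivariate analysis by the normal distributions?

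The tail of a single aggregate was studied by \citet{coles1996} and \citet{ferreira2012}. \citet{engelke2019} obtained the joint tail of several aggregates. They found that for $\gamma = 0$, averages in a Brown--Resnick model have the dependence structure of \citet{husler1989}, and they built a downscaling method on this fact. For the general case they point to Monte Carlo approximation. More recently, \citet{hentschel2026} computed the laws on half-spaces of several standard models, also for $\gamma = 0$. All these are calculations within given models. We know of no earlier result that limits which models can be closed under aggregation. In particular, it was not known whether heavy tails admit a counterpart to the Brown--Resnick example.

We show that they do not. To each GP distribution or process we attach a number $D$, the dimension of the set of dependence structures of its aggregated pairs. A model that contains the distribution and is closed under aggregation needs at least $D$ parameters for its \emph{bivariate} members. The main results are the following.
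\begin{itemize}
\item If $\gamma \ne 0$, then $D$ is finite if and only if the process is a linear function of finitely many factors (Theorem~\ref{thm:factor}). This excludes every process on infinitely many sites whose finite-dimensional distributions have densities.
\item If $\gamma \ne 0$, every $d$-variate distribution with full support has $d-1 \le D \le 2d-2$ (Theorem~\ref{thm:full}). If $\gamma > 0$, then $D$ tends to infinity with $d$ whatever the support, as long as the pairs of components stay away from complete dependence (Theorem~\ref{thm:ramsey}).
\item If $\gamma = 0$ and $D$ is finite, the generator is asymptotically a Gaussian mixture with a finite-dimensional mixing variable (Theorem~\ref{thm:zero}). For generators with stationary, asymptotically uncorrelated increments this becomes an exact characterization, and under mixing only the Brown--Resnick process remains (Theorem~\ref{thm:BR}).
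\item Apart from essentially bivariate cases, $D = 1$ holds for exactly two models: the H\"usler--Reiss model, with $\gamma = 0$, and a model indexed by points of hyperbolic space, with $\gamma < 0$ (Theorem~\ref{thm:one}).
\end{itemize}
For $\gamma = 0$ without stationarity, our condition is only a necessary one; Remark~\ref{rem:GC} shows why the exact Gaussian description does not extend.

The moments of a linear combination are polynomials in its weights, and $D$ bounds the rank of their Jacobian matrix. Our main observation is that if this rank is finite, then every small perturbation of a suitable linear combination can be undone, in distribution, by a correction from a fixed finite-dimensional space. We combine this with two classical devices: the argument of \citet{grothendieck1954} on subspaces of $L^\infty$, and the use of limiting random measures to study subspaces of $L^1$, due to \citet{aldous1981}.

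Section~\ref{sec:basics} recalls what we need about GP distributions. The number $D$ is defined in Section~\ref{sec:dim} and related to moments in Section~\ref{sec:rank}. Nonzero and zero shape parameters are treated in Sections~\ref{sec:nonzero} and~\ref{sec:zero}, and one-parameter models in Section~\ref{sec:one}. The proofs are collected in Appendices~\ref{app:proofs} and~\ref{app:suppl}.

\subsection*{Notation.} Vectors are printed in bold, $\be_j$ is the $j$-th unit vector, $\ba \cdot \bx = \sum_j a_j x_j$, and $\abs{\bx}$ is the Euclidean norm. A \emph{contrast} is a vector with finitely many nonzero entries that sum to zero. Random variables that agree almost surely are identified. We write $\norm{Y}_r$ for the $L^r$ norm and $\norm{Y}_\psi = \inf\{ c > 0 : \expec[e^{\abs{Y}/c}] \le 2 \}$. The variables with $\norm{Y}_\psi < \infty$ form a Banach space $L^\psi$, which embeds continuously in every $L^r$ with $r < \infty$; their laws are determined by their moments. If $\gamma \ne 0$, we put $\alpha = 1/\gamma$.

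\section{Basics}
\label{sec:basics}

Let $I$ be a finite or countably infinite set of sites. A \emph{generator} is a family $\bU = (U_j)_{j \in I}$ of random variables in $[-\infty, \infty)$ with $0 < \expec[e^{U_j}] < \infty$. Fix $\gamma \in \reals$ and scales $\sigma_j > 0$. For finite $J \subset I$, let $H_J$ be the law of the vector $\bX$ with components
\begin{equation}
\label{eq:X}
  X_j = \sigma_j \, \frac{e^{\gamma (S_j + E)} - 1}{\gamma}, \qquad j \in J,
\end{equation}
read as $\sigma_j (S_j + E)$ if $\gamma = 0$. Here $E$ is unit exponential and independent of the spectral vector $\bS$, whose law is
\begin{equation}
\label{eq:S}
  \Pr[ \bS \in \cdot \, ]
  = \frac{\expec[ \1\{ \bU_J - \max(\bU_J) \in \cdot \, \} \, e^{\max(\bU_J)} ]}{\expec[ e^{\max(\bU_J)} ]}.
\end{equation}
Then $H_J$ is a GP distribution with common shape $\gamma$ and stable tail dependence function (stdf)
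\begin{equation}
\label{eq:ell}
  \ell_J(\by) = \expec \Bigl[ \max_{j \in J} \, y_j \, e^{U_j} / \expec[e^{U_j}] \Bigr], \qquad \by \in [0, \infty)^J.
\end{equation}
Every GP distribution with equal shapes arises in this way, and the $H_J$ are consistent under taking margins conditionally on an exceedance \citep[Sections~4 and~8]{rsw2018b}. If $I$ is infinite, we call the family $(H_J)$ a \emph{GP process}. By \citet{dehaan1984}, formula \eqref{eq:ell} covers the dependence structure of every max-stable process on $I$. The stdf is called \emph{H\"usler--Reiss} if it has a Gaussian generator, possibly a degenerate one.

Throughout the paper we assume that
\begin{equation}
\label{eq:standing}
  \text{if $\gamma \le 0$, then $U_j > -\infty$ almost surely for all $j$.}
\end{equation}
This says that the $X_j$ are real-valued, and is also assumed by \citet{engelke2019}. For $\gamma > 0$ there is no restriction, so that asymptotic independence is allowed.

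Let $\Delta$ be the set of finitely supported probability vectors on $I$, and let $\Delta_J$ consist of those with support exactly $J$. If $\gamma \ne 0$, put $R_j = e^{\gamma U_j} \in [0, \infty)$. For $\bp \in \Delta$, define the power mean $M_\bp$ and its normalized version $V_\bp$ by
\begin{equation}
\label{eq:M}
  M_\bp =
  \begin{cases}
    (\bp \cdot \bR)^{\alpha} & \text{if $\gamma \ne 0$,} \\
    e^{\bp \cdot \bU} & \text{if $\gamma = 0$,}
  \end{cases}
  \qquad
  V_\bp = \frac{M_\bp}{\expec[M_\bp]}.
\end{equation}
If $\bp \in \Delta_J$, then $M_\bp \le e^{\max(\bU_J)}$ and $0 < \expec[M_\bp] < \infty$. For $\bp, \bq \in \Delta$, let
\begin{equation}
\label{eq:ellpq}
  \ell_{\bp,\bq}(y_1, y_2) = \expec[ \max( y_1 V_\bp, y_2 V_\bq ) ].
\end{equation}

\begin{proposition}[{\citealp[Section~9]{rsw2018b}}]
\label{prop:rsw}
Let $\bX \sim H_J$ and let $\ba, \ba' \in [0, \infty)^J$ be nonzero. Given that at least one of its components is positive, the pair $(\ba \cdot \bX, \ba' \cdot \bX)$ is GP with shape $\gamma$, scales $\ba \cdot \bsigma$ and $\ba' \cdot \bsigma$, and stdf $\ell_{\bp,\bq}$, where $p_j = a_j \sigma_j / (\ba \cdot \bsigma)$ and $q_j = a_j' \sigma_j / (\ba' \cdot \bsigma)$.
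\end{proposition}

The cited result is written in terms of $\bS$. The form above follows from \eqref{eq:S}, since power means are homogeneous.

\section{Aggregation dimension}
\label{sec:dim}

We count parameters in a way that requires no smoothness. Give the set of bivariate stdfs the uniform distance on $[0,1]^2$.

\begin{definition}
\label{def:D}
The \emph{dimension} of a set $\cF$ of bivariate stdfs is the supremum, $\dim \cF$, of the integers $k \ge 0$ for which there is a continuous injection $[0,1]^k \to \cF$. The \emph{aggregation dimension} of the generator $\bU$ at shape $\gamma$ is
\[
  D = D_\gamma(\bU) = \dim \{ \ell_{\bp,\bq} : \bp, \bq \in \Delta \}.
\]
\end{definition}

Adding constants to the $U_j$ does not change the set $\{\ell_{\bp,\bq}\}$. By Proposition~\ref{prop:rsw}, $D$ therefore depends only on $\gamma$ and on the stdfs $\ell_J$. In particular, it is not affected by scales or thresholds.

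\begin{lemma}
\label{lem:param}
Suppose that $\cF$ is covered by countably many sets $\varphi_i(K_i)$, where $K_i \subset \reals^k$ is compact and the map $\varphi_i$ is either Lipschitz, or continuous and injective. Then $\dim \cF \le k$.
\end{lemma}

Thus a family with $k$ real parameters has dimension at most $k$ if it is either smooth, or continuous and identifiable. Additional discrete parameters do no harm. Call a class of GP distributions \emph{closed under aggregation} if, with each of its members, it contains all the bivariate laws in Proposition~\ref{prop:rsw}. If the bivariate stdfs of such a class form a $k$-parameter family, then every member has $D \le k$. No assumption is made on the number of parameters in higher dimensions.

Upper bounds on $D$ will all come from the next lemma.

\begin{lemma}
\label{lem:upper}
For all finite $J, K \subset I$, the map $(\bp,\bq) \mapsto \ell_{\bp,\bq}$ is locally Lipschitz on $\Delta_J \times \Delta_K$. Suppose that on each such set, $\ell_{\bp,\bq}$ is a function of $\theta(\bp,\bq)$, where $\theta$ is a semialgebraic map whose range has dimension at most $k$. Then $D \le k$.
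\end{lemma}

For example, if $\gamma = 0$ and $\bU$ is Gaussian, then $\ell_{\bp,\bq}$ is the bivariate H\"usler--Reiss stdf with parameter $\operatorname{Var}\{(\bp - \bq) \cdot \bU\}$. Hence $D \le 1$ for any number of sites.

\section{Moment rank}
\label{sec:rank}

The first three results of this section concern linear spaces of random variables and do not involve extremes.

\begin{definition}
\label{def:rank}
The \emph{moment rank} $\rho(\cY)$ of a linear space $\cY \subset L^\psi$ is the supremum of the ranks of the matrices
\begin{equation}
\label{eq:matrix}
  \bigl( \expec[ Y^{n-1} Z_j ] \bigr)_{n \ge 1, \ 1 \le j \le r}, \qquad Y, Z_1, \ldots, Z_r \in \cY, \quad r \ge 1.
\end{equation}
\end{definition}

Write $\mu_n(Y) = \expec[Y^n]$. The derivative of $\mu_n$ at $Y$ in the direction $Z$ is $n \, \expec[Y^{n-1} Z]$. If $\cY$ is spanned by the components of a finite vector $\bY$, then $\rho(\cY)$ is therefore the maximal rank of the Jacobian matrix of the polynomials $\ba \mapsto \mu_n(\ba \cdot \bY)$, and it is attained on a dense open set. The inequality $\rho(\cY) \le k$ says that certain polynomials in joint moments vanish. Consequently, \emph{it is preserved under convergence of joint moments}.

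\begin{lemma}[Absorption]
\label{lem:absorb}
Let $\cY \subset L^\psi$ be spanned by a set $\cG$, and let $1 \le k = \rho(\cY) < \infty$. There exist a linear combination $Y_0$ of elements of $\cG$ with positive coefficients, variables $Z_1, \ldots, Z_k \in \cY$, and constants $C, \delta > 0$ such that:
\begin{compactenum}[(i)]
\item $\norm{Y}_\psi \le C \norm{Y}_2$ for all $Y \in \cY$;
\item for every $Y \in \cY$ with $\norm{Y}_2 \le \delta$, there is $\bs \in [-1,1]^k$ such that
\begin{equation}
\label{eq:absorb}
  Y_0 + Y + s_1 Z_1 + \cdots + s_k Z_k \eqd Y_0.
\end{equation}
\end{compactenum}
\end{lemma}

By (i), the closure $\overline{\cY}$ of $\cY$ in $L^2$ is also its closure in $L^\psi$. It satisfies the same inequality and has the same moment rank.

\begin{theorem}
\label{thm:positive}
If $\cY \subset L^\psi$ is spanned by nonnegative variables and $\rho(\cY) < \infty$, then $\cY$ is finite-dimensional.
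\end{theorem}

Gaussian spaces show that nonnegativity cannot be dropped. To describe what happens without it, recall that $Y_n$ converges \emph{stably} to a random probability measure $K$ on $\reals$ if
\[
  \expec[ \xi f(Y_n) ] \to \expec \Bigl[ \xi \int f \, \diff K \Bigr]
\]
for all integrable $\xi$ and all bounded continuous $f$. It suffices to check this for the functions $f(y) = e^{\mathrm{i} t y}$, and every tight sequence has a stably convergent subsequence \citep[Chapter~3]{hausler2015}.

\begin{theorem}
\label{thm:gauss}
Let $\cY \subset L^\psi$ have finite moment rank. There is a finite-dimensional space $\cA$ of random variables with the following property. Every sequence in $\overline{\cY}$ that tends to zero weakly in $L^2$ has a subsequence that converges stably to the normal law $N(0, A)$, for some nonnegative $A \in \cA$.
\end{theorem}

\begin{remark}[Regression]
Polynomials are dense in $L^2$ of the law of $Y \in L^\psi$, so the rank of \eqref{eq:matrix} is the dimension of the span of the regressions $\expec[Z_j \mid Y]$. For centred variables, $\rho(\cY) = 1$ thus means that all regressions are linear. This case is classical. It implies elliptical symmetry \citep{hardin1982} and hence, in infinite dimensions, a Gaussian scale mixture \citep{schoenberg1938}. Theorem~\ref{thm:gauss} deals with arbitrary finite rank, where no such symmetry is available.
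\end{remark}

We return to generators. Call a probability vector $\bp$ on $I$, of finite or infinite support, \emph{admissible} if
\begin{align*}
  & \textstyle \sum_j p_j R_j < \infty \ \text{a.s.} \quad \text{and} \quad \expec[(\bp \cdot \bR)^\alpha] < \infty && \text{in case $\gamma \ne 0$,} \\
  & \textstyle \sum_j p_j \abs{U_j} < \infty \ \text{a.s.} \quad \text{and} \quad \sum_j p_j \expec[e^{U_j}] < \infty && \text{in case $\gamma = 0$.}
\end{align*}
All $\bp \in \Delta$ are admissible. For admissible $\bp$, define $M_\bp$ and $V_\bp$ by \eqref{eq:M}, and let $Q_\bp$ be the probability measure with density $V_\bp$, with expectation $\expec_\bp$. For $\gamma = 0$ and finite $I$, this is the tilting used by \citet{hentschel2026}. Under $Q_\bp$, consider the space
\[
  \cY_\bp =
  \begin{cases}
    \spn \{ R_j / (\bp \cdot \bR) : p_j > 0 \} & \text{if $\gamma \ne 0$,} \\
    \spn \{ U_i - U_j - \expec_\bp[U_i - U_j] : p_i, p_j > 0 \} & \text{if $\gamma = 0$.}
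  \end{cases}
\]

\begin{proposition}
\label{prop:link}
There is an admissible $\bp$ with support $I$. For every admissible $\bp$, we have $\cY_\bp \subset L^\psi(Q_\bp)$ and $\rho(\cY_\bp) \le D + 1$.
\end{proposition}

If $\gamma \ne 0$, then $\cY_\bp$ is spanned by nonnegative variables. If $\gamma = 0$, it need not be. This accounts for the difference between the next two sections.

\section{Nonzero shape}
\label{sec:nonzero}

Let $\gamma \ne 0$ and define the \emph{number of factors} as
\[
  r = \dim \spn \{ R_j : j \in I \}.
\]
By \eqref{eq:X} and \eqref{eq:S}, the variables $1 + \gamma X_j / \sigma_j$ satisfy exactly the same linear relations as the $R_j$. So if $r$ is finite, then each $X_j$ is an affine function of $r$ common factors, without any noise term, and each $H_J$ is concentrated on an affine subspace of dimension at most $r$.

\begin{theorem}
\label{thm:factor}
Let $\gamma \ne 0$. Then $D < \infty$ if and only if $r < \infty$. In that case, $D \le 2r - 2$.
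\end{theorem}

\begin{corollary}
\label{cor:nogo}
Consider a GP process on infinitely many sites with $\gamma \ne 0$ such that every $H_J$ has a Lebesgue density. If a class contains all $H_J$ and is closed under aggregation, then its bivariate stdfs form an infinite-dimensional set.
\end{corollary}

On $d$ sites, the bound $D \le 2d - 2$ just counts the weights in $\bp$ and $\bq$. For the usual models, this trivial bound has the right order.

\begin{theorem}
\label{thm:full}
Let $\gamma \ne 0$ and $I = \{1, \ldots, d\}$. Suppose that the support of $\bR / \sum_j R_j$, given $\sum_j R_j > 0$, contains $\be_1, \ldots, \be_d$. Then
\[
  d - 1 \le D \le 2d - 2.
\]
\end{theorem}

The hypothesis holds whenever the support of $\bS$ contains $\{ \bs \in \reals^d : \max(\bs) = 0 \}$. It thus covers the nondegenerate logistic, Dirichlet and H\"usler--Reiss models. For the last of these, $D$ equals one at $\gamma = 0$ and is at least $d - 1$ at every other value of $\gamma$.

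One could try to avoid both theorems by giving up full support and by using unrelated distributions in different dimensions. For heavy tails, this does not help. Let $\chi_{ij} = 2 - \ell_{\{i,j\}}(1,1)$ be the tail dependence coefficient of sites $i$ and $j$. It equals one precisely in case of complete dependence.

\begin{theorem}
\label{thm:ramsey}
For all $\gamma > 0$, $k < \infty$ and $\eps > 0$, there is an integer $d_0$ with the following property. Every GP distribution with common shape $\gamma$ on $d \ge d_0$ sites and with $D \le k$ has two sites $i \ne j$ such that $\chi_{ij} > 1 - \eps$.
\end{theorem}

The proof uses compactness and gives no explicit value of $d_0$.

\begin{remark}[A closed class with densities]
Let $\bTheta$ be uniform on the unit sphere of $\reals^n$, and let $R_j = 1 + \bbeta_j \cdot \bTheta$ with $\abs{\bbeta_j} < 1$. Aggregation replaces the $\bbeta_j$ by $\bbeta_\bp = \sum_j p_j \bbeta_j$, and $\ell_{\bp,\bq}$ depends only on the Gram matrix of $\bbeta_\bp$ and $\bbeta_\bq$. Hence $D \le 3$ for all $\gamma \ne 0$, $n$ and $d$. If $n > d$ and the $\bbeta_j$ are linearly independent, then $r = d$ and the GP distribution has a density. So $r$ cannot be bounded in terms of $D$ in Theorem~\ref{thm:factor}, the support condition in Theorem~\ref{thm:full} cannot be replaced by absolute continuity, and the approximate relation in Theorem~\ref{thm:ramsey} cannot be replaced by an exact one.
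\end{remark}

\section{Zero shape}
\label{sec:zero}

For $\gamma = 0$, finite $D$ is compatible with infinitely many linearly independent contrasts. Proposition~\ref{prop:link} and Theorem~\ref{thm:gauss} show how these must behave.

\begin{theorem}
\label{thm:zero}
Let $\gamma = 0$ and $D < \infty$, and let $\bp$ be admissible. There is a finite-dimensional space $\cA$ of random variables such that, under $Q_\bp$, every weakly null sequence in $\overline{\cY_\bp}$ has a subsequence converging stably to $N(0,A)$ with $A \in \cA$. This applies in particular to every orthonormal sequence of centred contrasts of $\bU$ supported in the support of $\bp$.
\end{theorem}

Stationarity turns this asymptotic statement into an exact one. Let $I = \mathbb{Z}^m$ and let the generator be $U_t = W_t + c_t$, with constants $c_t$. Consider the following conditions:
\begin{compactenum}[({W}1)]
\item $\bW$ is centred and square integrable, and the law of $(W_{t+h} - W_h)_t$ does not depend on $h$;
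\item $\operatorname{Cov}( \sum_t b_t W_t, \sum_t b_t W_{t+h} ) \to 0$ as $\abs{h} \to \infty$, for every contrast $\bb$;
\item $W_0$ is a limit in $L^2$ of variables $\bb \cdot \bW$, with $\bb$ a contrast.
\end{compactenum}
Condition (W3) holds under the usual normalization $W_0 = 0$. It also holds if $\bW$ is itself stationary with covariances tending to zero. We say that the increments are \emph{mixing} if the stationary field $(W_{t + \be_i} - W_t)_{i \le m}$, $t \in \mathbb{Z}^m$, is mixing in the sense of ergodic theory. Together with (W1), this implies (W2).

\begin{theorem}
\label{thm:BR}
Let $\gamma = 0$ and assume (W1)--(W3).
\begin{compactenum}[(i)]
\item We have $D < \infty$ if and only if there are finitely many random variables $A_1, \ldots, A_k$ and deterministic symmetric kernels $C_1, \ldots, C_k$ such that $\bW$ has the law of a process which, given $(A_1, \ldots, A_k)$, is centred Gaussian with covariance $\sum_i A_i C_i$. In that case, $D \le 3k$.
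\item If the increments are mixing, then $D \le 1$ if $\bW$ is Gaussian, and $D = \infty$ otherwise.
\end{compactenum}
\end{theorem}

The Gaussian case in (ii) is the Brown--Resnick process of \citet{kabluchko2009}. The excluded cases include all non-Gaussian generators with independent and identically distributed components or increments of finite variance.

\begin{remark}[The role of stationarity]
\label{rem:GC}
Let $\bU = (U_j)_{j \ge 1}$ have density $1 + \sum_j \eps_j (u_j^4 - 6 u_j^2 + 3)$ with respect to the law of independent standard normal variables, where $\eps_j > 0$ and $\sum_j \eps_j < 1/6$. Then
\[
  \textstyle \expec[ e^{\ba \cdot \bU} ] = e^{\abs{\ba}^2/2} \bigl( 1 + \sum_j \eps_j a_j^4 \bigr).
\]
The law of $(\bp \cdot \bU, \bq \cdot \bU)$ is determined by the coefficients of a binary quadratic form and a binary quartic form, so $D \le 8$. Yet $U_1 - U_2$ is not a normal variance mixture, since $t \mapsto e^{-t} \{1 + (\eps_1 + \eps_2) t^2\}$ is not completely monotone. In Theorem~\ref{thm:zero}, the passage to a limit is thus needed.
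\end{remark}

\section{One-parameter models}
\label{sec:one}

Let $\gamma < 0$, put $N = 1 - 1/\gamma$, and let $n$ be an integer with $1 \le n \le N$. Let $\nu_{n,N}$ be the law on the unit ball of $\reals^n$ with density proportional to $(1 - \abs{\bx}^2)^{(N-n)/2 - 1}$ if $n < N$, and the uniform law on the unit sphere if $n = N$.

\begin{definition}
\label{def:hyp}
A stdf is \emph{hyperbolic} of order $n$ for the shape $\gamma < 0$ if $n \le N$ and it has the generator
\[
  e^{U_j} = (1 + \bbeta_j \cdot \bTheta)^{1/\gamma}, \qquad \bTheta \sim \nu_{n,N},
\]
for some points $\bbeta_j$ in the open unit ball of $\reals^n$.
\end{definition}

\begin{proposition}
\label{prop:hyp}
In the hyperbolic model, with $\bbeta_\bp = \sum_j p_j \bbeta_j$, we have
\begin{equation}
\label{eq:hyp}
  \ell_{\bp,\bq}(y_1, y_2) = \expec \bigl[ \max \{ y_1, \, y_2 (\cosh \delta + \Theta_1 \sinh \delta)^{1/\gamma} \} \bigr],
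\end{equation}
where $\delta \ge 0$ is given by
\[
  \cosh \delta = \frac{1 - \bbeta_\bp \cdot \bbeta_\bq}{\{ (1 - \abs{\bbeta_\bp}^2)(1 - \abs{\bbeta_\bq}^2) \}^{1/2}}.
\]
In particular, $D \le 1$.
\end{proposition}

The parameter $\delta$ is the distance between $\bbeta_\bp$ and $\bbeta_\bq$ in the Klein model of hyperbolic space. It plays the part that a Euclidean distance, the square root of the variogram, plays in the H\"usler--Reiss model. The proof uses the Riesz measure of the Lorentz cone \citep{faraut1994}. Measures with large symmetry groups were studied in connection with exceedances over half-spaces by \citet{balkema2006}.

Let $I$ be finite. Define the \emph{order} $n$ of a GP distribution as $r - 1$ if $\gamma \ne 0$, and as the dimension of the span of the $U_i - U_j$ modulo constants if $\gamma = 0$. A $d$-variate distribution with a density has order $d - 1$. If $n \le 1$, all components are affine functions of two factors; we leave this essentially bivariate case aside.

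\begin{theorem}
\label{thm:one}
A GP distribution of order $n \ge 2$ has $D \ge 1$. Equality holds if and only if
\begin{compactenum}[(i)]
\item $\gamma = 0$ and the stdf is H\"usler--Reiss, or
\item $-1/(n-1) \le \gamma < 0$ and the stdf is hyperbolic of order $n$ for the shape $\gamma$.
\end{compactenum}
\end{theorem}

\begin{remark}[The sign of the shape]
As $\delta \to \infty$, the tail dependence coefficient of \eqref{eq:hyp} tends to zero. By placing the $\bbeta_j$ far apart, we obtain models with $D \le 1$ and arbitrarily many weakly dependent sites. Theorem~\ref{thm:ramsey} is therefore false for every $\gamma < 0$. The H\"usler--Reiss model shows that it is false for $\gamma = 0$ as well.
\end{remark}

\appendix

\section{Proofs}
\label{app:proofs}

Lemmas~\ref{lem:param} and~\ref{lem:upper} are proved in Appendix~\ref{app:suppl}.

\subsection*{Proofs for Section~\ref{sec:rank}}

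\begin{lemma}
\label{lem:level}
Let $\rho(\cY) = k < \infty$ and $\theta = (\mu_{n_1}, \ldots, \mu_{n_k})$. Let $t \mapsto Y(t)$ be a $C^1$ curve in a finite-dimensional subspace $\cY'$ of $\cY$. If $\theta(Y(t))$ is constant and the derivative of $\theta|_{\cY'}$ has rank $k$ along the curve, then the law of $Y(t)$ is constant.
\end{lemma}

\begin{proof}
Since $k$ is the maximal rank, the derivative of each $\mu_n|_{\cY'}$ at $Y(t)$ is a linear combination of those of $\mu_{n_1}, \ldots, \mu_{n_k}$. It therefore vanishes on $Y'(t)$. So all moments of $Y(t)$ are constant, and they determine the law.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Choose $n_1, \ldots, n_k$ and $Y_0, Z_1, \ldots, Z_k \in \cY$ with
\[
  \det \bigl( \expec[Y_0^{n_i - 1} Z_j] \bigr)_{i,j \le k} \ne 0.
\]
Write $Y_0$ as a linear combination of finitely many elements of $\cG$. The determinant is a nonzero polynomial in the coefficients, so we may take these to be positive.

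Let $\theta = (\mu_{n_1}, \ldots, \mu_{n_k})$ and $m = \max(4, n_1, \ldots, n_k)$. The map
\[
  \textstyle \Phi(Y, \bs) = \theta \bigl( Y_0 + Y + \sum_i s_i Z_i \bigr)
\]
is a continuous polynomial on the Banach space $L^m \times \reals^k$, and $\partial_{\bs} \Phi(0, \bm{0})$ is invertible. By the implicit function theorem, there are $\eta > 0$ and a $C^1$ map $Y \mapsto \bs(Y) \in [-1,1]^k$ on $\{ \norm{Y}_m < 2\eta \}$ such that $\bs(0) = \bm{0}$, $\Phi(Y, \bs(Y)) = \theta(Y_0)$, and $\partial_{\bs} \Phi(Y, \bs(Y))$ is invertible. For $Y \in \cY$ with $\norm{Y}_m \le \eta$, apply Lemma~\ref{lem:level} to the curve
\[
  \textstyle Y_0 + tY + \sum_i s_i(tY) Z_i, \qquad 0 \le t \le 1,
\]
in the span of $Y_0, Y, Z_1, \ldots, Z_k$. This gives \eqref{eq:absorb} for all such $Y$.

The norm $\norm{\cdot}_\psi$ depends only on the law, so \eqref{eq:absorb} implies $\norm{Y}_\psi \le 2 \norm{Y_0}_\psi + \sum_i \norm{Z_i}_\psi$. By homogeneity, $\norm{Y}_\psi \le C_1 \norm{Y}_m$ on $\cY$, and hence $\norm{Y}_{2m} \le C_2 \norm{Y}_m$. H\"older's inequality gives $\norm{Y}_m \le \norm{Y}_2^{\lambda} \norm{Y}_{2m}^{1-\lambda}$ for some $\lambda \in (0,1)$ depending only on $m$. It follows that $\norm{Y}_m \le C_3 \norm{Y}_2$ on $\cY$. This proves (i), and also (ii) with $\delta = \eta / C_3$.
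\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
If $\rho(\cY) = 0$, then $\expec[Y^2] = 0$ for all $Y \in \cY$. Otherwise, apply Lemma~\ref{lem:absorb} with a set $\cG$ of nonnegative variables. Then $Y_0 \ge 0$, so that the left-hand side of \eqref{eq:absorb} is nonnegative too. With $B = Y_0 + \sum_i \abs{Z_i}$, we find
\[
  Y \ge -B \quad \text{a.s.}, \qquad \text{for every $Y \in \cY$ with $\norm{Y}_2 \le \delta$.}
\]
The rest is Grothendieck's argument. Let $Y_1, \ldots, Y_n \in \cY$ be orthonormal. Apply the inequality to $Y = \delta \sum_i c_i Y_i$ for all $\bm{c}$ in a countable dense subset of the unit sphere of $\reals^n$. Taking the infimum over $\bm{c}$ yields $\delta^2 \sum_i Y_i^2 \le B^2$ almost surely. Hence $n \le \expec[B^2] / \delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $k = \rho(\overline{\cY}) = \rho(\cY)$; we may assume $k \ge 1$. Call $K$ a \emph{limit kernel} if it is the stable limit of a weakly null sequence $(Y_n)$ in $\overline{\cY}$. A weakly null sequence is bounded in $L^2$, and so in $L^\psi$ by Lemma~\ref{lem:absorb}. It therefore has a stably convergent subsequence. Moreover, if $Y_n \to K$ stably, then $\expec[ \int e^{t \abs{y}} K(\diff y) ] < \infty$ for some $t > 0$, and by uniform integrability,
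\begin{equation}
\label{eq:weakmom}
  Y_n^j \to \int y^j \, K(\diff y) \quad \text{weakly in $L^2$}, \qquad j = 1, 2, \ldots
\end{equation}
In particular, $K$ has mean zero almost surely. By Jensen's inequality, the moments of $K$ belong to every $L^r$ with $r < \infty$, and so do its cumulants.

\emph{Step 1: conditionally independent copies.} Let $K_1, \ldots, K_m$ be limit kernels, not necessarily distinct, arising from sequences $(Y_{i,n})_n$. On an extension of the probability space, let $\xi_1, \ldots, \xi_m$ be conditionally independent with these laws, given the original $\sigma$-field. Applying \eqref{eq:weakmom} to one factor at a time, we get
\[
  \lim_{n_1 \to \infty} \cdots \lim_{n_m \to \infty} \expec \Bigl[ \prod_{i=1}^m Y_{i,n_i}^{j_i} \Bigr]
  = \expec \Bigl[ \prod_{i=1}^m \int y^{j_i} K_i(\diff y) \Bigr]
  = \expec \Bigl[ \prod_{i=1}^m \xi_i^{j_i} \Bigr].
\]
Polynomial identities between joint moments survive each of these limits. Therefore
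\begin{equation}
\label{eq:xi}
  \rho( \spn\{\xi_1, \ldots, \xi_m\} ) \le k.
\end{equation}

\emph{Step 2: limit kernels are normal.} Take $K_1 = \cdots = K_m = K$, with random cumulants $\kappa_1, \kappa_2, \ldots$ The $j$-th conditional cumulant of $\sum_i z_i \xi_i$ is $\kappa_j s_j$, where $s_j = \sum_i z_i^j$. Hence
\[
  \textstyle \mu_n \bigl( \sum_i z_i \xi_i \bigr) = P_n(s_1, \ldots, s_n),
  \qquad P_n(\bs) = \expec[ B_n( \kappa_1 s_1, \ldots, \kappa_n s_n ) ],
\]
where the Bell polynomial $B_n$ expresses the $n$-th moment in terms of cumulants. The polynomials $P_n$ do not depend on $m$. The map $\bz \mapsto (s_1, \ldots, s_m)$ is a local diffeomorphism wherever the $z_i$ are distinct. By \eqref{eq:xi}, the matrix $(\partial P_n / \partial s_j)_{n,j \le m}$ thus has rank at most $k$ on an open set. Since $m$ is arbitrary, all minors of size $k+1$ of the infinite matrix $(\partial P_n / \partial s_j)_{n,j \ge 1}$ are zero polynomials.

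The entries of this matrix vanish for $j > n$. Suppose that infinitely many columns were nonzero. We could then successively choose nonzero entries at positions $(n_1, j_1), \ldots, (n_{k+1}, j_{k+1})$ with
\[
  j_1 \le n_1 < j_2 \le n_2 < \cdots < j_{k+1} \le n_{k+1}.
\]
The corresponding submatrix is triangular with nonzero diagonal, which is a contradiction. So for all large $j$, the polynomial $P_{2j}$ does not involve $s_j$. The coefficient of $s_j^2$ in $P_{2j}$ is a positive multiple of $\expec[\kappa_j^2]$. Hence $\kappa_j = 0$ almost surely for all large $j$.

Almost surely, $K$ has an exponential moment, so its characteristic function is analytic on $\reals$ and is the exponential of a polynomial. By the theorem of \citet{marcinkiewicz1939}, such a polynomial has degree at most two. Thus $K = N(0,A)$ for a random variable $A \ge 0$. Since $\expec[e^{t^2 A / 2}] = \expec[\int e^{ty} K(\diff y)]$ is finite for small $t$, we have $A \in L^\psi$.

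\emph{Step 3: the variances.} Let $\cA$ be the span of the variances of all limit kernels. If $K_i = N(0, A_i)$ in Step~1, then
\[
  \textstyle \mu_{2n} \bigl( \sum_i z_i \xi_i \bigr) = (2n-1)!! \ \mu_n \bigl( \sum_i z_i^2 A_i \bigr).
\]
By \eqref{eq:xi}, the Jacobian matrix of the polynomials $\bm{c} \mapsto \mu_n( \sum_i c_i A_i )$ has rank at most $k$ on $(0,\infty)^m$, and hence everywhere. So $\rho(\cA) \le k$. As $\cA$ is spanned by nonnegative variables, it is finite-dimensional by Theorem~\ref{thm:positive}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
\emph{Existence.} We may take $I = \{1, 2, \ldots\}$. For any sequence of finite random variables $\zeta_j$, the Borel--Cantelli lemma gives $\sum_j p_j \abs{\zeta_j} < \infty$ almost surely if $p_j$ decreases fast enough. The moment conditions also hold for rapidly decreasing $p_j$. This is clear for $\gamma = 0$. For $\gamma < 0$ we have $(\bp \cdot \bR)^\alpha \le p_1^\alpha e^{U_1}$, and for $\gamma > 0$,
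\begin{equation}
\label{eq:maxbound}
  \textstyle (\bp \cdot \bR)^\alpha \le \sup_j (2^j p_j R_j)^\alpha \le \sum_j (2^j p_j)^\alpha e^{U_j}.
\end{equation}

\emph{Exponential moments.} If $\gamma \ne 0$, then $0 \le R_j / (\bp \cdot \bR) \le 1/p_j$. If $\gamma = 0$, let $\eps = \min(p_i, p_j) > 0$. The vectors $\bp \pm \eps(\be_i - \be_j)$ are probability vectors bounded by $2\bp$, so Jensen's inequality gives
\begin{equation}
\label{eq:dom}
  \textstyle M_\bp \, e^{\eps \abs{U_i - U_j}} \le 2 \sum_l p_l e^{U_l}.
\end{equation}
In both cases, $\cY_\bp \subset L^\psi(Q_\bp)$.

\emph{Finite support.} Let $\bp, \bq \in \Delta_J$. For $t \ge 0$,
\begin{equation}
\label{eq:ratio}
  \expec_\bp[ \min(t, V_\bq / V_\bp) ] = \expec[ \min(t V_\bp, V_\bq) ] = t + 1 - \ell_{\bp,\bq}(t, 1).
\end{equation}
Hence $\ell_{\bp,\bq}$ determines the law of $V_\bq / V_\bp$ under $Q_\bp$.

Suppose that $\gamma \ne 0$, and write $\bY = \bR_J / (\bp \cdot \bR)$. For $\ba \in (0,\infty)^J$, the variable $\ba \cdot \bY$ lies between $\min_j a_j/p_j$ and $\max_j a_j/p_j$. The function $c(\ba) = \expec_\bp[(\ba \cdot \bY)^\alpha]$ is therefore smooth and positive, and it is homogeneous of degree $\alpha \ne 0$. So $\{c = 1\}$ is a smooth hypersurface, and $\ba \mapsto \bq = \ba / \sum_j a_j$ maps it homeomorphically onto $\Delta_J$. On this hypersurface $V_\bq / V_\bp = (\ba \cdot \bY)^\alpha$, so $\ell_{\bp,\bq}$ determines all the moments $\mu_n(\ba \cdot \bY)$.

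Let $\rho(\cY_\bp) = k + 1$. The Jacobian matrix of the moments has rank $k+1$ at some point of $(0,\infty)^J$ and, by homogeneity, at some point of $\{c = 1\}$. Its restriction to the tangent space there has rank at least $k$. By the inverse function theorem, the hypersurface contains an embedded $k$-cube on which the moments separate points. On this cube, $\ell_{\bp,\bq}$ is injective, and it is continuous by Lemma~\ref{lem:upper}. Thus $D \ge k$.

If $\gamma = 0$, then $\ell_{\bp,\bq}$ determines the law of the centred logarithm of $V_\bq / V_\bp$, which is
\[
  (\bq - \bp) \cdot \bU - \expec_\bp[ (\bq - \bp) \cdot \bU ].
\]
This variable is an affine function of $\bq \in \Delta_J$ and ranges over an open subset of $\cY_\bp$. The same argument gives $D \ge \rho(\cY_\bp)$.

\emph{Infinite support.} Label the support $1, 2, \ldots$, and obtain $\bp^m \in \Delta$ from $\bp$ by moving the mass of $\{m+1, m+2, \ldots\}$ to site $1$. Then $M_{\bp^m} \to M_\bp$ almost surely. If $\gamma \ne 0$, the variables $R_j / (\bp^m \cdot \bR)$, $m \ge j$, are bounded by $1/p_j$ and converge to $R_j / (\bp \cdot \bR)$ on $\{M_\bp > 0\}$. Moreover, $M_{\bp^m} \le p_1^{-\alpha} M_\bp$ if $\gamma > 0$, and $M_{\bp^m} \le p_1^\alpha e^{U_1}$ if $\gamma < 0$. If $\gamma = 0$, the argument for \eqref{eq:dom} gives
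\[
  \textstyle M_{\bp^m} \, e^{\eps \abs{U_i - U_j}} \le 2 e^{U_1} + 2 \sum_l p_l e^{U_l}, \qquad m \ge \max(i, j),
\]
with $\eps = \min(p_i, p_j)$. In all cases, dominated convergence shows that the joint moments under $Q_{\bp^m}$ of the variables spanning $\cY_{\bp^m}$ converge to the corresponding ones for $\bp$. The bound $\rho(\cY_{\bp^m}) \le D + 1$ passes to the limit.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:nonzero}}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Let $D < \infty$ and let $\bp$ be admissible with support $I$. By Proposition~\ref{prop:link} and Theorem~\ref{thm:positive}, the space $\cY_\bp$ is finite-dimensional. On $\{\bp \cdot \bR > 0\}$, the measure $Q_\bp$ is equivalent to the original one, and outside this event all $R_j$ vanish. The $R_j$ and the $R_j / (\bp \cdot \bR)$ thus satisfy the same linear relations, and $r = \dim \cY_\bp < \infty$.

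Conversely, let $r < \infty$ and fix a Euclidean norm on the span of the $R_j$. The stdf $\ell_{\bp,\bq}$ depends only on the unit vectors in the directions of $\bp \cdot \bR$ and $\bq \cdot \bR$. These are semialgebraic functions of $(\bp, \bq)$ with values in a product of two spheres of dimension $r - 1$. Apply Lemma~\ref{lem:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nogo}]
If $H_J$ has a density, then $r \ge \abs{J}$. Hence $r = \infty$, and $D = \infty$ by Theorem~\ref{thm:factor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The upper bound follows from $r \le d$. For the lower bound, let $\bp$ be uniform and consider $\bY = \bR / \sum_j R_j$ under $Q_\bp$. By hypothesis, the $Y_j$ are linearly independent and
\[
  \operatorname{ess\,sup} \, \ba \cdot \bY = \max(\ba), \qquad \ba \in \reals^d.
\]
Let $k = \rho(\cY_\bp)$. Choose a vector $\theta(\ba)$ of $k$ moments of $\ba \cdot \bY$ whose Jacobian matrix $\theta'(\ba)$ has rank $k$ on a dense open set $O \subset \reals^d$.

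Fix $i$, and let $O_i$ be the nonempty open set of $\ba \in O$ such that $a_i > a_j$ for all $j \ne i$. If $\ba \in O_i$ and $\bm{v} \in \ker \theta'(\ba)$, there is a $C^1$ curve in $O_i$ through $\ba$ with velocity $\bm{v}$ along which $\theta$ is constant. By Lemma~\ref{lem:level}, the law of $\ba \cdot \bY$ is constant along this curve, and so is its essential supremum $a_i$. Hence $v_i = 0$.

It follows that the matrix obtained by appending the row $\be_i$ to $\theta'(\ba)$ has rank $k$ on $O_i$. Its entries are polynomials, so it has rank at most $k$ on all of $\reals^d$. At any point of $O$, the row space of $\theta'(\ba)$ therefore contains $\be_i$. This holds for every $i$, so $k = d$. Proposition~\ref{prop:link} gives $D \ge d - 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ramsey}]
Suppose that for arbitrarily large $d$ there is a generator on $\{1, \ldots, d\}$ with $D \le k$ and $\chi_{ij} \le 1 - \eps$ for all $i \ne j$. Normalize it so that $\expec[e^{U_j}] = 1$. Then
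\[
  \expec \abs{e^{U_i} - e^{U_j}} = 2 - 2\chi_{ij} \ge 2\eps.
\]
Put $L = \sum_{j \le d} 4^{-j} R_j$ and $c_d = \expec[L^\alpha]$. As in \eqref{eq:maxbound}, we have $4^{-\alpha} \le c_d \le \sum_{j \ge 1} 2^{-j\alpha}$. Let $p_j$ be proportional to $4^{-j}$, so that $Q_\bp$ has density $L^\alpha / c_d$. Under $Q_\bp$, let $Y_j = R_j / L$ for $j \le d$ and $Y_j = 0$ for $j > d$. For distinct $i, j \le d$,
\begin{equation}
\label{eq:sep}
  \expec_\bp[Y_j^\alpha] = 1/c_d, \qquad \expec_\bp \abs{Y_i^\alpha - Y_j^\alpha} \ge 2\eps / c_d.
\end{equation}
The span of the $Y_j$ has moment rank at most $k+1$, by Proposition~\ref{prop:link}.

The sequence $(Y_j)_{j \ge 1}$ takes values in the compact space $\prod_j [0, 4^j]$. Along a subsequence of values of $d$, its law converges weakly and $c_d \to c \in (0,\infty)$. The limiting sequence $(Y_j^*)$ satisfies \eqref{eq:sep} for all $i \ne j$, with $c$ in place of $c_d$. Its span has moment rank at most $k + 1$, and is finite-dimensional by Theorem~\ref{thm:positive}. On a finite-dimensional space of bounded variables, the function $Y \mapsto \expec \abs{Y}^\alpha$ is continuous, positive away from zero, and homogeneous of degree $\alpha > 0$. Its level sets are thus compact. So $(Y_j^*)$ has a subsequence that converges in $L^\infty$, which contradicts the inequality in \eqref{eq:sep}.
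\end{proof}

\subsection*{Proofs for Section~\ref{sec:zero}}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
By Proposition~\ref{prop:link}, Theorem~\ref{thm:gauss} applies to $\cY_\bp$ under $Q_\bp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BR}]
If $\bW$ has the form in (i), then the law of $(\bp \cdot \bW, \bq \cdot \bW)$, and with it $\ell_{\bp,\bq}$, is determined by the $3k$ numbers $\bp^\top C_i \bp$, $\bp^\top C_i \bq$ and $\bq^\top C_i \bq$. Lemma~\ref{lem:upper} gives $D \le 3k$. The Gaussian case was treated after that lemma.

Now let $D < \infty$. Denote the original probability measure by $P$, fix an admissible $\bp$ with support $I$, and let $\cA$ be as in Theorem~\ref{thm:zero}. The measures $P$ and $Q_\bp$ are equivalent. Let $\mathcal{W}$ be the space of variables $\bb \cdot \bW$ with $\bb$ a contrast. Take lags $h_n$ with $\abs{h_n} \to \infty$, and for $Y = \sum_t b_t W_t \in \mathcal{W}$ put $Y^{(n)} = \sum_t b_t W_{t + h_n}$. By (W1), this shift preserves joint laws under $P$. By (W2), the inner product of $Y^{(n)}$ with any fixed shift of $Y$ tends to zero, so that $Y^{(n)} \to 0$ weakly in $L^2(P)$.

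\emph{Step 1: a random covariance.} For $Y, Z \in \mathcal{W}$, the products $Y^{(n)} Z^{(n)}$ are identically distributed and integrable under $P$. The space $\mathcal{W}$ has a countable spanning set. By the Dunford--Pettis theorem and a diagonal argument, we may thus assume that
\[
  Y^{(n)} Z^{(n)} \to B(Y,Z) \quad \text{weakly in $L^1(P)$}, \qquad Y, Z \in \mathcal{W}.
\]
The map $B$ is symmetric and bilinear, with $B(Y,Y) \ge 0$ and $\expec \abs{B(Y,Z)} \le \norm{Y}_2 \norm{Z}_2$.

\emph{Step 2: conditional normality.} Fix $Y \in \mathcal{W}$. The sequence $Y^{(n)}$ is tight under $P$, and hence under $Q_\bp$. Let $Z_n = Y^{(n)} - \expec_\bp[Y^{(n)}] \in \cY_\bp$. In this paragraph, norms and probabilities refer to $Q_\bp$. By Lemma~\ref{lem:absorb}(i), $\norm{Z_n}_4$ is at most a constant times $\norm{Z_n}_2$. If $Z_n'$ is an independent copy of $Z_n$, the Paley--Zygmund inequality shows that $\abs{Z_n - Z_n'} \ge \norm{Z_n}_2$ with probability bounded away from zero. Since $Z_n - Z_n'$ is tight, $\norm{Z_n}_2$ is bounded. Then the means $\expec_\bp[Y^{(n)}]$ are bounded too. Along a subsequence, these means converge, $Z_n$ converges weakly to some $Z_\infty \in \overline{\cY_\bp}$, and, by Theorem~\ref{thm:zero}, $Z_n - Z_\infty$ converges stably to $N(0,A)$ with $A \in \cA$. So $Y^{(n)}$ converges stably to $N(\zeta, A)$ for some random variable $\zeta$.

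Stable convergence under $Q_\bp$ is the same as stable convergence under $P$, because the density can be absorbed in the test variable. Under $P$, the squares $(Y^{(n)})^2$ are uniformly integrable. Along the subsequence, $Y^{(n)} \to \zeta$ and $(Y^{(n)})^2 \to \zeta^2 + A$ therefore hold weakly in $L^1(P)$. Hence $\zeta = 0$ and $A = B(Y,Y)$. As $Y^{(n)} \eqd Y$, we conclude that
\begin{equation}
\label{eq:cf}
  B(Y,Y) \in \cA, \qquad \expec[ e^{\mathrm{i} Y} ] = \expec[ e^{-B(Y,Y)/2} ], \qquad Y \in \mathcal{W}.
\end{equation}

\emph{Step 3: conclusion.} By polarization, $B$ takes its values in the finite-dimensional space $\cA \cap L^1(P)$. Let $A_1, \ldots, A_k$ be a basis of this space. By continuity, $B$ and \eqref{eq:cf} extend to the closure of $\mathcal{W}$ in $L^2(P)$, which contains every $W_t$ by (W3). Write $B(W_s, W_t) = \sum_i A_i C_i(s,t)$. Testing with finitely supported rational vectors shows that this kernel is almost surely positive semidefinite. Formula \eqref{eq:cf}, applied to all finite linear combinations of the $W_t$, proves (i).

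If the increments are mixing, the weak limit in Step~1 is the constant $B(Y,Z) = \expec[YZ]$. Then \eqref{eq:cf} says that $\bW$ is Gaussian, which proves (ii).
\end{proof}

\subsection*{Proofs for Section~\ref{sec:one}}

\begin{proof}[Proof of Proposition~\ref{prop:hyp}]
Let $\Lambda$ be the image of $t^{N-2} \, \diff t \, \nu_{n,N}(\diff \bx)$, $t > 0$, under the map $(t, \bx) \mapsto (t, \bz) = (t, t\bx)$. If $n < N$, then $\Lambda$ has a density proportional to $(t^2 - \abs{\bz}^2)^{(N-n)/2 - 1}$ on the cone $\{t > \abs{\bz}\}$. If $n = N$, it is proportional to the measure $\diff \bz / \abs{\bz}$ on the boundary of that cone. In both cases, $\Lambda$ is invariant under the Lorentz transformations that preserve the cone. If $f \ge 0$ is homogeneous of degree $\alpha = 1 - N$, then
\[
  \Lambda( f > 1 ) = \expec \Bigl[ \int_0^\infty t^{N-2} \, \1\{ t^{N-1} < f(1, \bTheta) \} \, \diff t \Bigr] = \frac{\expec[ f(1, \bTheta) ]}{N - 1}.
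\]
So $\expec[f(1,\bTheta)]$ does not change when $f$ is composed with such a transformation.

Consider the linear forms $L_\bp(t, \bz) = (t + \bbeta_\bp \cdot \bz) / (1 - \abs{\bbeta_\bp}^2)^{1/2}$. The variable $M_\bp$ is proportional to $L_\bp(1, \bTheta)^\alpha$. The coefficient vectors of $L_\bp$ and $L_\bq$ are future-directed unit vectors with Minkowski product $\cosh \delta$. A Lorentz transformation therefore takes these forms to $t$ and $t \cosh \delta + z_1 \sinh \delta$. Taking $f = L_\bp^\alpha$ shows that $\expec[L_\bp(1,\bTheta)^\alpha] = 1$, so that $V_\bp = L_\bp(1, \bTheta)^\alpha$ for every $\bp$. Taking $f = \max(y_1 L_\bp^\alpha, y_2 L_\bq^\alpha)$ then gives \eqref{eq:hyp}. Finally, apply Lemma~\ref{lem:upper} with $\theta = \cosh \delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
In cases (i) and (ii), we have already seen that $D \le 1$. For $\bp \in \Delta_I$ and a contrast $\bb$, consider under $Q_\bp$ the variable
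\[
  T_{\bp,\bb} = \frac{\bb \cdot \bR}{\bp \cdot \bR} \quad \text{if $\gamma \ne 0$}, \qquad T_{\bp,\bb} = \bb \cdot \bU \quad \text{if $\gamma = 0$}.
\]
Its moments are smooth functions of $(\bp, \bb)$. Let $O$ be the open set of pairs for which its standard deviation is positive. For fixed $\bp$, the excluded contrasts form a subspace of codimension $n \ge 2$. The fibres of $O$ over the connected set $\Delta_I$ are thus nonempty and connected, and so $O$ is connected. On $O$, let $u_j(\bp,\bb)$ be the $j$-th moment of the standardized version of $T_{\bp,\bb}$.

\emph{Step 1: a single standardized law.} Let $(\bp,\bb) \in O$, $T = T_{\bp,\bb}$, and $\bq = \bp + s\bb$ with $s > 0$ small. By \eqref{eq:ratio}, $\ell_{\bp,\bq}$ determines the law of $1 + sT$ up to a positive factor if $\gamma \ne 0$, and that of $sT$ up to a shift if $\gamma = 0$. It therefore determines all $u_j(\bp,\bb)$, as well as
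\[
  v = \frac{s \, \sd(T)}{1 + s \, \expec_\bp[T]} \quad \text{if $\gamma \ne 0$}, \qquad v = s \, \sd(T) \quad \text{if $\gamma = 0$}.
\]
Since $v$ is strictly increasing in $s$, we have $D \ge 1$. If some $u_j$ is not constant on $O$, it is strictly monotone along a short segment $\tau \mapsto (\bp(\tau), \bb(\tau))$ in $O$. Then
\[
  (\tau, s) \mapsto \ell_{\bp(\tau), \, \bp(\tau) + s \bb(\tau)}
\]
is continuous and injective on a small rectangle, and $D \ge 2$.

From now on, let $D = 1$. Then all $u_j$ are constant, so the standardized versions of the $T_{\bp,\bb}$ have a common law. Replacing $\bb$ by $-\bb$ shows that $u_j = 0$ for odd $j$. We also note that $\bU - \log M_\bp$, considered under $Q_\bp$, generates the same stdf as $\bU$.

\emph{Step 2: the case $\gamma = 0$.} The third derivative of $\bp \mapsto \log \expec[e^{\bp \cdot \bU}]$ in the direction of a contrast $\bb$ is the third central moment of $T_{\bp,\bb}$, which is zero. This function is therefore quadratic on $\Delta_I$. Hence the contrasts of $\bU$ are jointly Gaussian under $Q_\bp$, and $\bU - \bp \cdot \bU$ is a Gaussian generator.

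\emph{Step 3: the case $\gamma \ne 0$.} Every element of $\cY_\bp$ differs from some $T_{\bp,\bb}$ by a constant. So all nonconstant elements of all the spaces $\cY_\bp$, $\bp \in \Delta_I$, have the common standardized law. Fix $\bp$, and let $T = (\ba \cdot \bR) / (\bp \cdot \bR)$ have mean zero and variance one under $Q_\bp$. For small $s$, let $\bp_s \in \Delta_I$ be proportional to $\bp + s\ba$. The density of $Q_{\bp_s}$ with respect to $Q_\bp$ is proportional to $(1 + sT)^\alpha$, and $T / (1 + sT)$ belongs to $\cY_{\bp_s}$. Let $\lambda(s)$ and $\kappa(s)$ be the mean and the standard deviation of the latter variable under $Q_{\bp_s}$. Then
\[
  \frac{\expec_\bp[ T^j (1 + sT)^{\alpha - j} ]}{\expec_\bp[ (1 + sT)^\alpha ]} = \expec_\bp[ \{ \lambda(s) + \kappa(s) T \}^j ], \qquad j \ge 1.
\]
Differentiate at $s = 0$, where $\lambda = 0$ and $\kappa = 1$. The case $j = 1$ gives $\lambda'(0) = \alpha - 1$, and then
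\[
  (\alpha - j) \, u_{j+1} = j (\alpha - 1) \, u_{j-1}, \qquad j = 1, 3, 5, \ldots
\]
The even moments are positive, so taking $j > \alpha$ shows that $N = 1 - \alpha > 0$. We obtain
\begin{equation}
\label{eq:rec}
  u_{j+1} = \frac{jN}{N + j - 1} \, u_{j-1}, \qquad j = 1, 3, 5, \ldots
\end{equation}

Let $\bZ = (Z_1, \ldots, Z_n)$ be an orthonormal basis of the centred elements of $\cY_\bp$. All projections of $\bZ$ on unit vectors have the same law, so $\bZ$ is spherically symmetric. Since $u_4 = 3N/(N+2)$,
\[
  n^2 = ( \expec_\bp \abs{\bZ}^2 )^2 \le \expec_\bp \abs{\bZ}^4 = \frac{n(n+2)}{3} \, u_4 = n(n+2) \, \frac{N}{N+2}.
\]
This means that $N \ge n$, that is, $-1/(n-1) \le \gamma < 0$.

The one-dimensional margins of $\nu_{n,N}$ have density proportional to $(1 - x^2)^{(N-3)/2}$ on $(-1,1)$. For odd $j$, the ratio of their moments of orders $j+1$ and $j-1$ is $j / (N + j - 1)$. By \eqref{eq:rec} and spherical symmetry, $\bTheta = \bZ / \sqrt{N}$ thus has law $\nu_{n,N}$. Expanding in the basis $1, \Theta_1, \ldots, \Theta_n$ of $\cY_\bp$, we get
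\[
  R_j / (\bp \cdot \bR) = c_j (1 + \bbeta_j \cdot \bTheta), \qquad c_j > 0.
\]
Positivity forces $\abs{\bbeta_j} \le 1$. The $\alpha$-th power of the left-hand side is $e^{U_j} / M_\bp$, which is integrable under $Q_\bp$. This excludes $\abs{\bbeta_j} = 1$, because $\alpha + (N-3)/2 = -(N+1)/2 < -1$. Up to additive constants, $\bU - \log M_\bp$ is therefore the generator in Definition~\ref{def:hyp}.
\end{proof}

\section{Supplementary proofs}
\label{app:suppl}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
Suppose that $g : [0,1]^{k+1} \to \cF$ is continuous and injective. The closed sets $g^{-1}(\varphi_i(K_i))$ cover the cube, so by Baire's theorem one of them contains a smaller cube. Then $\varphi_i(K_i)$ contains a homeomorphic copy of $[0,1]^{k+1}$. If $\varphi_i$ is continuous and injective, it is a homeomorphism onto its image. The cube then embeds in $\reals^k$, contrary to invariance of domain. If $\varphi_i$ is Lipschitz, then $\varphi_i(K_i)$ has $(k+1)$-dimensional Hausdorff measure zero. By Szpilrajn's theorem \citep[Chapter~VII]{hurewicz1941}, its topological dimension is at most $k$, which is again a contradiction.
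\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $\bp \in \Delta_J$ with $p_j \ge \eta > 0$ for all $j \in J$. If $\gamma \ne 0$, then $\abs{\partial M_\bp / \partial p_j} \le \abs{\alpha} M_\bp / \eta$. If $\gamma = 0$, the derivative of $M_\bp$ in the direction $\be_i - \be_j$ is at most $w e^{-\eta w} e^{\max(\bU_J)}$ in absolute value, where $w = \max(\bU_J) - \min(\bU_J)$. In both cases the derivatives are bounded by a constant times the integrable variable $e^{\max(\bU_J)}$. So $\bp \mapsto V_\bp$ is locally Lipschitz from $\Delta_J$ to $L^1$, and the first claim follows from \eqref{eq:ellpq}.

For the second claim we use three standard facts \citep[Chapters~4, 6 and~7]{dries1998}: a semialgebraic map has a semialgebraic section over its range; semialgebraic bijections preserve dimension; and a semialgebraic set of dimension at most $k$ is a finite union of $C^1$ submanifolds of dimension at most $k$. The image of a section of $\theta$ is thus covered by countably many Lipschitz images of $[0,1]^k$ in $\Delta_J \times \Delta_K$. By the first claim, the corresponding sets of stdfs are Lipschitz images of $[0,1]^k$ too, and by hypothesis they contain every $\ell_{\bp,\bq}$ with $(\bp,\bq) \in \Delta_J \times \Delta_K$. There are countably many pairs $(J,K)$, so Lemma~\ref{lem:param} applies.
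\end{proof}

\end{document}
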